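# Efficient Randomization Inference for the Always-Reporter Average Treatment Effect Under Weak Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang and Yu (2026) proved that, under monotone attrition, a worst-case randomization test for the always-reporter average treatment effect is finite-sample valid for the sharp null and asymptotically valid for the weak null. This article strengthens their theorem in two ways. First, for their own test, we give a finite-sample bound on the weak-null size. It holds at every level and needs no restriction on the correlation of the potential outcomes or on the share of always-reporters. On their parameter space the excess size is $O(n^{-1/2})$. The smaller arm may have any size of larger order than $\sqrt n$, and this order cannot be reduced. Second, we construct a test with the same two guarantees and strictly higher local power. It attains the local power envelope of tests valid for the sharp null, and it is computed by sorting.

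## 1 Introduction

When some outcomes in an experiment go unreported, the reporters in the two arms need not be comparable. If treatment moves reporting in one direction only, the average effect on units who would report in either arm (the AR-ATE) lies between the trimming bounds of Lee (2009).

Chang and Yu (2026), CY hereafter, test the AR-ATE by maximizing a randomization p-value over the sets of always-reporters compatible with the data. Their main result, Theorem 4.2, gives finite-sample validity for the sharp null and uniform asymptotic validity for the weak null. The second guarantee assumes a level of at most $1/4$, a nonvanishing share of always-reporters, arms of comparable size, a correlation bounded away from $-1$, and bounded kurtosis. The theorem gives no error bound and does not address power. For continuous outcomes, the test is implemented by integer programming.

Our first result concerns their test as it stands. We replace the five conditions by the requirement that one ratio be small, bound the excess size in terms of that ratio, and show that the size can tend to one when the ratio is merely bounded.

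Our second result is that the two guarantees can be had without losing local power. Instead of searching over sets of units, the proposed *threshold test* searches over a confidence interval for one number, the trimming threshold. Lee's bound is the maximum of a concave function of this number, so the search has only a second-order cost. With the statistic and levels in CY's simulation table, their test has an effective critical value of at least $2.31$, while ours has $1.645$. Where our limiting power is $0.80$, theirs is at most about $0.57$.

Section 2 gives the setup, Section 3 the procedures, Section 4 the guarantees and Section 5 the implementation. Proofs are in the appendices.

### 1.1 Related Literature

Large-sample inference on trimming bounds is developed by Imbens and Manski (2004), Lee (2009), Stoye (2009) and Semenova (2020). The concave representation we use comes from Rockafellar and Uryasev (2000), and Ji, Lei and Spector (2023) apply it to Lee bounds. That a wrong threshold still gives a valid bound is also central to Dorn, Guo and Kallus (2021). The inference in this literature is asymptotic.

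Maximizing a p-value over a confidence set is due to Berger and Boos (1994). The monotonicity of Fisher's p-value used below is the bounded-null argument of Caughey et al. (2023). Li, Sheng and Yu (2025) use worst-case imputation to test sharp and bounded nulls under attrition. Our rule for giving the whole level to one side is a finite-sample form of moment selection (Andrews and Soares, 2010).

Studentized randomization tests are studied by Janssen (1997), Chung and Romano (2013) and Wu and Ding (2021). Related Berry–Esseen bounds are those of Bloznelis (1999) and Shi and Ding (2022). Without attrition, Sudijono, Dobriban and Tchetgen Tchetgen (2026) prove exact weak-null validity for binary outcomes in balanced designs, and Chen, Kiesel and Woody (2026) show how Wald inference fails when a few units dominate. To our knowledge, CY is the only earlier work with both guarantees for the AR-ATE.

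## 2 Setup and Statistical Framework

### 2.1 Notation and Experimental Design

Unit $i\in[n]$ has fixed potential outcomes $y_i(d)$ and reporting indicators $r_i(d)$, for $d\in\{0,1\}$.

**Assumption 1 (Monotonicity).** $r_i(1)\ge r_i(0)$ for every $i$.

This assumption is maintained throughout. The always-reporters form the set $\mathcal A=\{i:r_i(0)=1\}$, of size $m\ge1$.

The assignment $D$ is uniform over vectors with $n_1$ ones and $n_0=n-n_1$ zeros. Write $p=n_1/n$, $q=n_0/n$ and $\rho=\min(p,q)>0$. We observe $R_i=r_i(D_i)$ and, if $R_i=1$, the outcome $Y_i=y_i(D_i)$. Arm $d$ contains $M_d$ reporters. The ordered outcomes of the treated reporters are $Y_{(1)}\le\dots\le Y_{(M_1)}$.

Let $\mu_d$ and $\sigma_d^2$ be the mean and variance of $y_i(d)$ over $\mathcal A$, with divisor $m$. Define
$$
\kappa=\max_{d:\sigma_d>0}\frac1m\sum_{i\in\mathcal A}\frac{|y_i(d)-\mu_d|^3}{\sigma_d^3}\ge1,\qquad \epsilon=\frac{\kappa}{\sqrt m},
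$$
with $\kappa=1$ if both variances vanish. We write $\Phi$ for the standard normal distribution function, $\bar\Phi=1-\Phi$ and $z_u=\Phi^{-1}(u)$.

### 2.2 Problem Statement

The sharp null $H_0^s$ is that $y_i(1)=y_i(0)$ for all $i\in\mathcal A$. The weak null $H_0^w$ is that $\mu_1=\mu_0$.

CY's parameter space $\Theta_n^w(\delta,s,r,B)$ consists of the weak-null populations with $m\ge sn$, $\rho\ge r$, positive variances, correlation at least $-\delta>-1$ over $\mathcal A$, and standardized fourth moments bounded in terms of $B$. On this space $\epsilon=O(n^{-1/2})$ uniformly.

## 3 Statistical Procedures

### 3.1 The Worst-Case Test

A *table* is a set $A$ consisting of all control reporters and some treated reporters. For a table and an assignment, let $T$ be the difference between the two arm means within $A$, divided by
$$
(\hat\sigma_1^2/k_1+\hat\sigma_0^2/k_0)^{1/2}.
$$
Here $k_d$ counts the members of $A$ in arm $d$, and $\hat\sigma_d^2$ is their variance with divisor $k_d$. Let $Z_A$ be $k_1$ standardized by its randomization mean and standard deviation. We set $0/0=0$, and $T=0$ if an arm has no member of $A$. CY's three statistics, after squaring the first, are
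$$
\mathcal T^i=T^2+g_i(Z_A),\qquad g_0(z)=0,\quad g_1(z)=z^2,\quad g_2(z)=\min(z,0)^2 .
$$

Let $\mathrm P^*$ and stars refer to a fresh assignment, with the table and the observed outcomes held fixed. Put $\mathrm{pv}(A)=\mathrm P^*(\mathcal T^{i*}\ge\mathcal T^i)$. A table survives the pretest if $\mathrm P^*(k_1^*\le k_1)\ge\beta$. The *worst-case test* (CY, Algorithm 1) rejects if $\mathrm{pv}(A)\le\alpha-\beta$ for every surviving table.

### 3.2 The Threshold Test

For $c\in\mathbb R$, define
$$
W_i^c=\begin{cases}\min(Y_i-c,0),&R_i=1,\ D_i=1,\\ Y_i-c,&R_i=1,\ D_i=0,\\0,&R_i=0.\end{cases}
$$
Among all tables $A$, this is the coordinatewise smallest value of the vector $\mathbf 1\{i\in A\}(Y_i-c)$. Let $G(c)$ be the difference in arm means of $W^c$ over all $n$ units. Let $\hat V(c)$ be its variance estimate, of the form used in Section 3.1.

The function $G$ is concave, and its slope changes sign near the treated order statistic with index $\hat\jmath=M_0p/q$. When $\hat\jmath\le M_1$, its maximum is $M_0/n_0$ times Lee's estimated lower bound.

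Draw $N$ independent fresh assignments $D^1,\dots,D^N$, and put
$$
\mathrm{pv}_F(c)=\frac{1+\#\{l:\sum_i(D_i^l-D_i)W_i^c\ge0\}}{1+N}.
$$
Fix $0<\gamma\le\alpha/24$ and set
$$
\bar\alpha=\alpha-12\gamma,\qquad \lambda=\sqrt{32\log(1/\gamma)},\qquad \xi=\sqrt{\tfrac12\rho n\log(1/\gamma)},
$$
$$
\Delta=\lceil \xi/q+2\log(1/\gamma)\rceil+2,\qquad j_-=\lfloor\hat\jmath\rfloor-\Delta,\qquad j_+=\min(M_1,\lfloor\hat\jmath\rfloor+\Delta).
$$
Finally, let $\hat F_d(t)=n_d^{-1}\#\{i:D_i=d,R_i=1,Y_i\le t\}$.

**Algorithm 1 (Threshold test).**

1. If $j_-<1$ or $j_->M_1$, do not reject. Otherwise let $\mathcal C=[Y_{(j_-)},Y_{(j_+)}]$.

2. Evaluate the following conditions, for $a\in\{\bar\alpha/2,\bar\alpha\}$.
   - $\mathsf K$: $\ \sup_t\{\hat F_0(t)-\hat F_1(t)\}>\sqrt{2\log(n/\gamma)/(\rho n)}$.
   - $\mathsf U(a)$: $\ G(c)>z_{1-a}\hat V(c)^{1/2}$ for all $c\in\mathcal C$, and either $\sup_{c\in\mathcal C}\mathrm{pv}_F(c)\le a$ or $\mathsf K$ holds.
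   - $\mathsf S$: $\ G(c)<-\dfrac{2\lambda}{n\rho^{3/2}}\big\{\sum_iR_i(Y_i-c)^2\big\}^{1/2}$ for all $c\in\mathcal C$.

3. Mark these objects with a superscript $+$. Repeat Steps 1 and 2 with $-Y$ in place of $Y$, and mark the results with $-$.

4. Reject if any of the following holds: $\mathsf U^+(\bar\alpha/2)$; $\mathsf U^-(\bar\alpha/2)$; both $\mathsf U^+(\bar\alpha)$ and $\mathsf S^-$; both $\mathsf U^-(\bar\alpha)$ and $\mathsf S^+$.

In $\mathsf U(a)$, the studentized comparison protects the weak null and Fisher's p-value protects the sharp null. The Kolmogorov–Smirnov condition $\mathsf K$ waives the latter when the data already refute the sharp null. Condition $\mathsf S$ certifies that one side is far from rejecting, so that the other may use the whole level.

## 4 Statistical Guarantees

### 4.1 Validity of the Worst-Case Test

**Theorem 1.** Consider the worst-case test with $\mathcal T^0$, $\mathcal T^1$ or $\mathcal T^2$, any $\alpha\in(0,1)$ and any $\beta\in[0,\alpha)$. Under $H_0^s$ it rejects with probability at most $\alpha$. Moreover:

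(a) There is an absolute constant $C$ such that, for every design and every population satisfying $H_0^w$,
$$
\mathrm P(\text{reject})\le\alpha+C\left(\frac{\kappa}{\rho\sqrt m}\right)^{1/4}.
$$

(b) If in addition $\rho\ge r$ and the covariance of $y_i(1)$ and $y_i(0)$ over $\mathcal A$ is at least $-\delta\sigma_1\sigma_0$, with $0\le\delta<1$, then
$$
\mathrm P(\text{reject})\le\alpha+C(r,\delta)\frac{\kappa}{\sqrt m}.
$$

(c) Take $\mathcal T^0$ or $\mathcal T^2$ and $\beta>0$. Let $n$ be even and $n_0$ odd, with $n_0\to\infty$ and $\limsup n_0^2/n<\alpha-\beta$. There are populations satisfying $H_0^w$, with $m=n$, $\kappa=1$ and correlation one, for which $\mathrm P(\text{reject})\to1$.

**Remark 1.** The sharp-null statement is CY's. Part (b) gives size at most $\alpha+O(n^{-1/2})$ on their parameter space. Part (a) allows correlation $-1$, zero variances and $m/n\to0$. If $\rho$ is bounded below, its only requirement is $\epsilon\to0$. This is equivalent to the classical condition that no unit carries a nonvanishing share of either variance: if $\varpi^2$ is the largest share, then $\varpi^3\le\epsilon\le\varpi$.

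**Remark 2.** If $m\asymp n$ and $\kappa$ is bounded, part (a) gives validity whenever $\min(n_1,n_0)/\sqrt n\to\infty$. Part (c) shows that this ratio cannot merely be bounded away from zero. We do not claim that the exponent $1/4$ is optimal.

### 4.2 Validity of the Threshold Test

**Theorem 2.** Let $\alpha\in(0,1/2)$, $0<\gamma\le\alpha/24$ and $N\ge1$.

(a) Under $H_0^s$, Algorithm 1 rejects with probability at most $\alpha$, for every design and population.

(b) Under $H_0^w$, if $\rho\ge r$, it rejects with probability at most
$$
\alpha+C(r,\alpha)\,\epsilon',\qquad\text{where }\epsilon'=\epsilon+\min\{\epsilon^{1/3},(n-m)^{-1/2}\}.
$$

The probabilities include the Monte Carlo draws. Thus the threshold test has both guarantees of CY's theorem, again without $\delta$, $s$ or fourth moments. Nothing is assumed about outcomes outside $\mathcal A$, and differential attrition may be zero.

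### 4.3 Power

For power comparisons, the units are drawn independently from a law satisfying monotonicity and are then randomized. We let $n_1/n$ converge to a limit in $(0,1)$, again written $p$. We take $N\to\infty$ and $\gamma\to0$ with $\log(1/\gamma)=o(\sqrt n)$, for example $\gamma=\alpha/(24n)$.

For a law $P$, put $F_d(t)=P(r(d)=1,y(d)\le t)$ and $\pi_d=F_d(\infty)$. Let $Q(u)=\inf\{t:F_1(t)\ge u\}$ and $\bar y_0=E[y(0)\mid r(0)=1]$. Lee's bounds are
$$
\theta_L=\frac1{\pi_0}\int_0^{\pi_0}Q(u)\,du-\bar y_0,\qquad \theta_U=\frac1{\pi_0}\int_{\pi_1-\pi_0}^{\pi_1}Q(u)\,du-\bar y_0 .
$$
A subscript $n$ marks the same quantities under a law $P_n$.

**Assumption 2 (Local Alternatives).**

(i) For each $d$, the law of $(r(d),r(d)y(d))$ under $P_n$ converges to its law under $P$, weakly and with finite convergent second moments.

(ii) Under $P$, $0<\pi_0<\pi_1$, and the reported outcomes have positive variance in each arm.

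(iii) The functions $Q_n$ and $Q$ share a Lipschitz constant on a fixed neighborhood of $\pi_0$.

(iv) $\sqrt n\,\theta_L(P_n)\to h\in\mathbb R$.

Condition (iii) covers both a density bounded below near the trimming threshold and an atom that straddles the trimming fraction. Define
$$
w^c(1)=r(1)\min\{y(1)-c,0\},\qquad w^c(0)=r(0)\{y(0)-c\}.
$$
With $c_0=Q(\pi_0)$, let
$$
\sigma_L^2=\frac1{\pi_0^2}\left\{\frac{\operatorname{Var}_Pw^{c_0}(1)}p+\frac{\operatorname{Var}_Pw^{c_0}(0)}q\right\}.
$$

**Theorem 3.** Fix $\alpha\in(0,1/2)$.

(a) Suppose $P$ is fixed, has finite second moments, and satisfies $0<\pi_0\le\pi_1$ and $0\notin[\theta_L,\theta_U]$. Then the power of the threshold test tends to one.

(b) Under Assumption 2, its power tends to $\Phi(h/\sigma_L-z_{1-\alpha})$.

(c) Under Assumption 2, the worst-case test with $\mathcal T^i$ and fixed $\beta\in[0,\alpha)$ has power with limit superior at most $\Phi(h/\sigma_L-\zeta_i)$, where
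$$
\zeta_i=\min\{z_{1-\beta},\sqrt{\chi_i}\}>z_{1-\alpha}.
$$
Here $\chi_i$ is the $(1-\alpha+\beta)$-quantile of $Z_1^2+g_i(Z_2)$, for independent standard normals $Z_1,Z_2$.

(d) Let $P$ be any limit law in Assumption 2, and let $h>0$. There is a sequence $P_n$ satisfying Assumption 2 with this $h$, against which every test of asymptotic level $\alpha$ at $P$ has power with limit superior at most $\Phi(h/\sigma_L-z_{1-\alpha})$.

**Remark 3.** The limit in (b) is the local power of the Imbens–Manski test based on Lee's estimator. The upper bound $\theta_U$ is handled by changing the sign of $Y$.

If $P$ satisfies the sharp null, part (d) applies to every test that is finite-sample valid for $H_0^s$. No such test can guarantee more power than the threshold test over the alternatives with a given $h$. An example of such a $P$ is $y(1)=y(0)$ uniform on $(0,1)$, with $r(0)=\mathbf 1\{y(0)\le0.7\}$ and $r(1)=\mathbf 1\{y(0)\le0.9\}$.

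**Remark 4.** For $\alpha=0.05$ and $\beta=0.005$, the constant $\zeta_2$ solves $\bar\Phi(t)+e^{-t^2/2}/2=0.045$, so $\zeta_2\approx2.31$. At the null in Remark 3, the worst-case test rejects with limiting probability at most about $0.01$, while the threshold test attains $0.05$.

The comparison is asymptotic, and (b)–(d) do not cover $\pi_1=\pi_0$. The constants in Algorithm 1 are conservative, so we make no claim that it is more powerful in small samples.

## 5 Implementation

CY bound their p-value through a family of integer programs and report running times of up to about 21 hours at $n=100$. The threshold test needs neither a solver nor a grid.

**Proposition 4.** For arbitrary real outcomes, Algorithm 1 can be carried out exactly in $O(n\log n+nN+N\log N)$ arithmetic operations and comparisons.

## A Proofs

Section A.1 states the results we cite. Section A.2 gives two normal approximations for a studentized difference in means. Sections A.3–A.5 prove Theorems 1–3.

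### A.1 Notation and Cited Results

The constant $C$ may change between occurrences. An error bound for a probability is trivial unless the error term is small, so we assume that it is.

Let $D$ be a complete randomization with arm sizes $k_1,k_0\ge1$, and put $f_d=k_d/(k_1+k_0)$. For a vector $b$ with mean $\bar b$, let
$$
S_b=\sum_i(D_i-f_1)b_i,\qquad \omega_b^2=f_1f_0\sum_i(b_i-\bar b)^2 .
$$

**(F1)** The variance formula for simple random sampling gives $\operatorname{Var}S_b\le2\omega_b^2\le 2f_1f_0\sum_i b_i^2$.

**(F2)** (Höglund, 1978.) There is an absolute $C_0$ such that, if $\omega_b>0$,
$$
\sup_t|\mathrm P(S_b\le t\omega_b)-\Phi(t)|\le C_0f_1f_0\sum_i|b_i-\bar b|^3/\omega_b^3 .
$$

**(F3)** (Hoeffding, 1963.) For binary $b$ and $x>0$, each of $\mathrm P(\pm S_b\ge x)$ is at most $\exp\{-2x^2/\min(k_1,k_0)\}$. For general $b$,
$$
\mathrm P(|S_b|\ge x)\le4\exp\Big\{-x^2\Big/\Big(2\sum_i b_i^2\Big)\Big\}.
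$$
The second bound is Hoeffding's inequality applied to the positive and negative parts of $b$. It applies because the $D_i$ are negatively associated (Joag-Dev and Proschan, 1983).

**(F4)** (Talagrand, 1995, Theorem 5.1.) Let $E,E'$ be sets of assignments. Suppose that for each $D\in E$ there is a nonnegative unit vector $b$ with $\sum_{i:D_i\ne D_i'}b_i\ge\lambda$ for all $D'\in E'$. Then $\mathrm P(E)\mathrm P(E')\le e^{-\lambda^2/16}$. This is the convex distance inequality for a uniform permutation $\Pi$, applied with $D_i=\mathbf 1\{\Pi(i)\le k_1\}$.

### A.2 The Studentized Difference in Means

In this section, consider any $k_1+k_0$ pairs $(x_i(1),x_i(0))$ with common mean $\mu$ and variances $\sigma_1^2,\sigma_0^2$, not both zero. Let $\hat V$ be the variance estimate and $T$ the studentized difference in means. Set
$$
\sigma^2=\frac{\sigma_1^2}{k_1}+\frac{\sigma_0^2}{k_0},\qquad u_i=\frac{x_i(1)-\mu}{k_1\sigma},\qquad v_i=\frac{x_i(0)-\mu}{k_0\sigma},\qquad X_i=D_iu_i-(1-D_i)v_i .
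$$
Let $L$ be any number with
$$
L\ge\max\Big\{\sum_i\mathrm E|X_i|^3,\ \min(k_1,k_0)^{-1/2}\Big\}.
$$
If the standardized third absolute moments are at most $\kappa$, one may take $L=\kappa/\sqrt{\min(k_1,k_0)}$.

Put $S=\sum X_i=S_{u+v}$, $\omega=\omega_{u+v}$ and $V=\sum X_i^2$. Then $T=\sigma S/\hat V^{1/2}$ and $\mathrm EV=1$. The identity
$$
f_1f_0(u+v)^2=f_1u^2+f_0v^2-(f_1u-f_0v)^2
$$
shows that $\omega\le1$, with equality if $x(1)=x(0)$. If $\omega>0$, (F2) gives
$$
\sup_t|\mathrm P(S\le t)-\Phi(t/\omega)|\le4C_0L/\omega^3. \tag{1}
$$
Also, by (F1),
$$
V-\frac{\hat V}{\sigma^2}=\frac{S_u^2}{k_1}+\frac{S_v^2}{k_0}\ \text{ is nonnegative and has mean at most }2L^2. \tag{2}
$$

**Lemma 1.** With an absolute constant $C$:

(i) $\mathrm P(|\hat V/\sigma^2-1|>3y)\le5L/y^2$ whenever $L\le y\le1$.

(ii) $\mathrm P(|T|\ge t)\le2\bar\Phi(t)+CL^{1/3}$ for all $t\ge0$.

(iii) If $x(1)=x(0)$, then $\mathrm P(|T|\ge t)\ge2\bar\Phi(t)-CL^{1/3}$ for all $t\ge0$.

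*Proof.* Let $V'=\sum X_i^2\mathbf 1\{|X_i|\le1\}$. Then $\mathrm P(V\ne V')\le L$ and $0\le1-\mathrm EV'\le L$. By (F1), $\operatorname{Var}V'\le2L$. Chebyshev's inequality and (2) bound the probability in (i) by $L+2L/y^2+2L^2/y$, which proves (i).

Write $\ell=L^{1/3}$. We claim that, for $t>0$,
$$
\mathrm P(|S|\ge t)\le2\bar\Phi(t)+C\ell. \tag{3}
$$
Let $\omega_0=\Phi'(3)/\{2\Phi'(0)\}$. If $\omega\ge\omega_0$, the claim follows from (1) and $\omega\le1$. Suppose $\omega<\omega_0$, and choose $C_1$ with $72C_0/C_1^3\le\Phi'(3)$. Four cases cover all $t$.

- If $t\ge1$, Chebyshev's inequality and (1) bound the excess over $2\bar\Phi(t)$ by $\min\{2\omega^2,8C_0L/\omega^3\}\le CL^{2/5}$.
- If $3\omega\le t<1$, then $\mathrm P(|S|\ge t)\le2/9<2\bar\Phi(1)$.
- If $t<C_1\ell$, then $2\bar\Phi(t)\ge1-C_1\ell$.
- If $C_1\ell\le t<3\omega$, then $L/\omega^3\le9t/(C_1^3\omega)$, and (1) gives
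$$
\mathrm P(|S|<t)\ge\frac{2\Phi'(3)t}{\omega}-\frac{8C_0L}{\omega^3}\ge\frac{\Phi'(3)t}{\omega}\ge2\Phi'(0)t\ge1-2\bar\Phi(t).
$$

This proves (3). Now use (i) with $y=\ell$, together with $\sup_t|\Phi(t\sqrt{1\pm3\ell})-\Phi(t)|\le C\ell$. Part (ii) follows from (3), and part (iii) from (1) with $\omega=1$. ∎

The next lemma uses the linearization of the square root familiar from self-normalized sums (Jing, Shao and Wang, 2003).

**Lemma 2.** Suppose $\min(f_1,f_0)\ge r$.

(i) If $\omega\ge\omega_0>0$, then $\sup_{t\ge0}|\mathrm P(T\ge t)-\bar\Phi(t/\omega)|\le C(r,\omega_0)L$.

(ii) For any $\omega$ and all $t\ge t_0>0$, $\mathrm P(T\ge t)\le\bar\Phi(t)+C(r,t_0)L$.

The same bounds hold for $-T$.

*Proof.* We have $\sum(|u_i|^3+|v_i|^3)\le L/r$. Let $h_i=u_i^2-v_i^2$, so that $V=1+S_h$ and $\sum h_i^2\le(L/r)^{4/3}$. By (F3),
$$
\mathrm P(S_h^2>L)\le4\exp(-r^{4/3}L^{-1/3}/2)\le CL.
$$
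By (2), $\mathrm P(V-\hat V/\sigma^2>L)\le2L$. Hence, outside an event of probability $CL$,
$$
|\hat V^{1/2}/\sigma-1-S_h/2|\le CL .
$$

Fix $0\le t\le L^{-1/3}$ and let $b=u+v-th/2$. Up to an error $CL$, the probability $\mathrm P(T\ge t)$ lies between the two numbers $\mathrm P\{S_b\ge t(1\pm CL)\}$. Since $|th_i|\le C(|u_i|+|v_i|)$,
$$
\sum|b_i-\bar b|^3\le CL,\qquad |\omega_b^2-\omega^2|\le C(tL+t^2L^{4/3})\le CtL .
$$
By (F2), each of the two numbers equals $\bar\Phi\{(1+\vartheta)t/\omega\}+O(L)$ for some $\vartheta$ with $|\vartheta|\le C(1+t)L\le1/2$. Replacing $\vartheta$ by zero changes this by at most $|\vartheta|(t/\omega)\Phi'(t/(2\omega))\le CL$. For $t>L^{-1/3}$, both terms in (i) are $O(L)$ by monotonicity. This proves (i).

For (ii), Lemma 1(i) and (F3) give
$$
\mathrm P(T\ge t)\le\mathrm P(S\ge t/2)+CL\le4e^{-rt^2/(16\omega^2)}+CL .
$$
If $\omega$ is below some $\omega_0(r,t_0)$, the exponential term is at most $\bar\Phi(t)$ for all $t\ge t_0$. Otherwise apply (i). ∎

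### A.3 Proof of Theorem 1

The true set $\mathcal A$ is a table, and it survives the pretest with probability at least $1-\beta$. Therefore
$$
\mathrm P(\text{reject})\le\beta+\mathrm P\{\mathrm{pv}(\mathcal A)\le\alpha-\beta\}. \tag{4}
$$
Under $H_0^s$, $\mathrm{pv}(\mathcal A)$ is a valid p-value, which gives the first statement. This also settles the weak null when $\sigma_1=\sigma_0=0$, so we exclude that case.

**Conditioning.** As in CY, we condition on the number of treated members of a table $A$. The assignment within $A$ is then completely randomized. Call the count *good* if both arms receive at least $\rho|A|/2$ members. Its variance is at most $\rho|A|$, so it is good with probability at least $1-4/(\rho|A|)$.

Let $H_A(x)=\mathrm P^*\{Z^2+g_i(Z_A^*)\ge x\}$, with $Z$ an independent standard normal. This function is continuous. Let $\hat\kappa_A$ be the standardized third absolute moment of the pooled observed outcomes in $A$, when they are not all equal. Lemma 1(iii), applied given a good count, yields
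$$
\mathrm P^*(\mathcal T^{i*}\ge x)\ge H_A(x)-C\big(\hat\kappa_A/\sqrt{\rho|A|}\big)^{1/3}\quad\text{for all }x. \tag{5}
$$
If $\rho\ge r$, Lemma 2(i) replaces the error in (5) by $C(r)\hat\kappa_A/\sqrt{|A|}$.

**Parts (a) and (b).** Write $H=H_{\mathcal A}$ and $e=\epsilon/\rho$. Put $\eta=Ce^{1/4}$ for (a), and $\eta=C(r,\delta)\epsilon$ for (b). We show that
$$
\mathrm P(\mathcal T^i\ge x)\le H(x)+\eta\quad\text{for all }x, \tag{6}
$$
and that, with probability at least $1-\eta$,
$$
\mathrm P^*(\mathcal T^{i*}\ge x)\ge H(x)-\eta\quad\text{for all }x. \tag{7}
$$

Given a good count, we may take $L=\epsilon\sqrt{2/\rho}\le e$. In case (a), Lemma 1(ii) gives (6). In case (b),
$$
\omega^2\ge f_1f_0(1-\delta)\sum(u_i^2+v_i^2)\ge f_1f_0(1-\delta),
$$
so Lemma 2(i) gives (6).

For (7), condition again on a good count. Apply Lemma 1(i) to each arm with positive variance, replacing the other potential outcome by the constant $\mu$. With probability at least $1-CL$, we get $\hat\sigma_d^2\ge\sigma_d^2/2$ for both $d$. The pooled variance is then at least $\sigma_*^2/2$, where $\sigma_*^2=f_1\sigma_1^2+f_0\sigma_0^2$.

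The pooled third absolute central moment is at most $8J_3$, where $J_3=m^{-1}\sum_{\mathcal A}|Y_i-\mu|^3$. Its conditional mean satisfies
$$
\mathrm EJ_3\le\kappa(f_1\sigma_1^3+f_0\sigma_0^3)\le\kappa\sqrt{2/\rho}\;\sigma_*^3 .
$$
By Markov's inequality, $\hat\kappa_{\mathcal A}/\sqrt{\rho m}\le Ce^{3/4}$ outside an event of probability $Ce^{1/4}$. So (5) gives (7) in case (a). In case (b), the deterministic bound $J_3\le\kappa(\sigma_1^3+\sigma_0^3)$ gives $\hat\kappa_{\mathcal A}\le C(r)\kappa$ outside an event of probability $C(r)\epsilon$. The second form of (5) then gives (7).

We may assume $\alpha-\beta+\eta<1$. Let $x_0$ be the smallest solution of $H(x_0)=\alpha-\beta+\eta$. On the event (7), the inequality $\mathrm{pv}(\mathcal A)\le\alpha-\beta$ forces $\mathcal T^i\ge x_0$. By (4) and (6), the rejection probability is at most $\alpha+3\eta$.

**Part (c).** Let every unit be an always-reporter. Let half of the $y_i(0)$ equal $1$ and half equal $-1$, and set $y_i(1)=\vartheta y_i(0)$. Write $k=n_0$. The sum $\Sigma$ of the control outcomes is odd, hence nonzero. With probability tending to one, $|\Sigma|<k$, and we work on this event.

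Consider a table that omits $j$ treated units. Its observed treated count $k_1=n-j-k$ is the smallest possible. Its pretest p-value is therefore $\binom{n-j}k/\binom nk\le e^{-jk/n}$. Every surviving table thus has $j/n\le\log(1/\beta)/k\to0$, and so $k_1>k$ for large $n$.

First take $\vartheta=0$, so that $T^2=\Sigma^2/(k-\Sigma^2/k)$. With $\mathrm P^*$-probability at least $1-k^2/n-j/n$, a fresh assignment treats all $k$ original controls and puts some member of the table in control. For such an assignment $k_1^*\ge k_1>k$, so
$$
T^{*2}=\frac{\Sigma^2}{k-\Sigma^2/k_1^*}<T^2,\qquad g_2(Z_A^*)\le g_2(Z_A).
$$
For each $n$ there are finitely many such comparisons, and all the variance estimates involved are positive. The inequalities therefore persist for a sufficiently small $\vartheta=\vartheta_n>0$. For this population and large $n$, every surviving table has $\mathrm{pv}(A)\le k^2/n+\log(1/\beta)/k<\alpha-\beta$. ∎

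### A.4 Proof of Theorem 2

The first lemma replaces the random interval by a fixed threshold.

**Lemma 3.** There are nonrandom numbers $c^+,c^-$ such that, with probability at least $1-8\gamma$, either Algorithm 1 stops in Step 1, or both $c^+\in\mathcal C^+$ and $c^-\in\mathcal C^-$. If $n-m<m/2$, then $c^\pm$ lies between the smallest and largest of the values $\pm y_i(1)$, $i\in\mathcal A$.

*Proof.* Let $k_*=\lceil\log(1/\gamma)/p\rceil$, so that $pk_*<\log(1/\gamma)+1$. By (F3), outside an event of probability $2\gamma$ we have $|M_0-qm|\le\xi$, and hence $|\hat\jmath-pm|\le\xi p/q$. If $m<2k_*$, this implies $\hat\jmath<\Delta$, and the algorithm stops. In that case take $c^\pm=\pm\mu_1$.

Otherwise, among the units with $r_i(1)=1$, let $\mathcal B$ contain the $m-k_*$ with the smallest $y_i(1)$, breaking ties by index. Let $c^+$ be the largest of their outcomes, and let $J$ be the number of treated units in $\mathcal B$.

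By (F3), $|J-p(m-k_*)|\le\xi$ outside an event of probability $2\gamma$. At least $k_*$ units with $r_i(1)=1$ lie outside $\mathcal B$, so $J<M_1$ outside an event of probability $q^{k_*}\le\gamma$. Off these events,
$$
\hat\jmath-\xi/q-pk_*\le J\le\hat\jmath+\xi/q,\qquad\text{so}\qquad j_-\le J<J+1\le j_+ .
$$
If the algorithm has not stopped, then $J\ge1$ and $Y_{(J)}\le c^+\le Y_{(J+1)}$. Thus $c^+\in\mathcal C^+$. The same construction for $-Y$ costs another $3\gamma$.

Finally, $c^+\le\max_{\mathcal A}y_i(1)$ because $|\mathcal B|\le m$. If $n-m<m/2\le|\mathcal B|$, then $\mathcal B$ meets $\mathcal A$, so $c^+\ge\min_{\mathcal A}y_i(1)$. ∎

In the next two lemmas, $c=c^+$. Both apply equally to $-Y$ and $c^-$. Under $H_0^w$ we assume $\rho\ge r$ and $\bar\sigma=\max(\sigma_1,\sigma_0)>0$, since $\bar\sigma=0$ implies $H_0^s$. Constants may depend on $r$ and $\alpha$.

**Lemma 4.** Let $a\in[\alpha/4,\alpha]$. Under $H_0^s$, $\mathrm P\{\mathrm{pv}_F(c)\le a\}\le a$. Under $H_0^w$,
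$$
\mathrm P\{G(c)>z_{1-a}\hat V(c)^{1/2}\}\le a+C\epsilon'.
$$

*Proof.* Put $A_i=\mathbf 1\{i\in\mathcal A\}$, $x_i(d)=A_i\{y_i(d)-c\}$ and $\widetilde W_i=x_i(D_i)$. Then $W_i^c\le\widetilde W_i$ for treated units, with equality for controls. Consequently
$$
\sum_i(D_i^l-D_i)W_i^c\ge\sum_i(D_i^l-D_i)\widetilde W_i .
$$
So $\mathrm{pv}_F(c)$ is at least the p-value computed from $\widetilde W$. Under $H_0^s$ this vector is nonrandom. Its p-value is valid because $D,D^1,\dots,D^N$ are exchangeable.

Under $H_0^w$, let $\mu=\mu_1=\mu_0$ and apply Section A.2 to the $n$ pairs $(x_i(1),x_i(0))$. They have equal means, and their centered values are
$$
A_i\{y_i(d)-\mu\}+(A_i-m/n)(\mu-c).
$$
The two terms are orthogonal. With $\nu=m(n-m)/n$, this gives
$$
\sum\mathrm E|X_i|^3\le C\frac{m\kappa\bar\sigma^3+\nu|\mu-c|^3}{\{m\bar\sigma^2+\nu(\mu-c)^2\}^{3/2}}\le C\epsilon+C\min\Big\{\nu^{-1/2},\frac{|\mu-c|}{\bar\sigma\sqrt m}\Big\}.
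$$
Here $\nu\ge\min(m,n-m)/2$. If $n-m\ge m/2$, the right side is at most $C\epsilon$. Otherwise Lemma 3 gives $|\mu-c|\le(m\kappa)^{1/3}\bar\sigma$, so the second entry of the minimum is at most $\epsilon^{1/3}$. In both cases we may take $L=C\epsilon'$.

Let $t=z_{1-a}$. For fixed $D$, let $\Psi(W)$ be the difference in means of $W$ minus $t$ times its estimated standard error. The standard error is a seminorm, so $\Psi$ is concave.

By Lemma 1(i), the variance estimate $\widetilde V$ of $\widetilde W$ is at least $\sigma^2/2$ outside an event of probability $CL$. When this holds, the partial derivative of $\Psi$ at $\widetilde W$ in a treated coordinate is
$$
\frac1{n_1}\left\{1-t\,\frac{\widetilde W_i-n_1^{-1}\sum_jD_j\widetilde W_j}{n_1\widetilde V^{1/2}}\right\}\ge\frac{1-2\sqrt2\,t\max_j|u_j|}{n_1}\ge0,
$$
because $\max_j|u_j|\le(L/r)^{1/3}$ is small. Concavity then gives $\Psi(W^c)\le\Psi(\widetilde W)$. Lemma 2(ii), with $t_0=z_{1-\alpha}$, completes the proof. ∎

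Next let $e_i=w_i^c(1)/n_1+w_i^c(0)/n_0$, with $w^c$ as in Section 4.3. Define
$$
\mathcal N=\Big(\sum_iR_ie_i^2\Big)^{1/2},\qquad \mathsf S_0=\{G(c)<-\lambda\mathcal N\}.
$$

**Lemma 5.** (i) Either $\mathrm P(\mathsf S_0)\le\gamma$ or $\mathrm P\{G(c)>0\}\le\gamma$.

(ii) The inequality $\mathcal N^2\le4n^{-2}\rho^{-3}\sum_iR_i(Y_i-c)^2$ always holds under $H_0^s$. Under $H_0^w$ it holds with probability at least $1-C\epsilon$.

*Proof.* As a function of the assignment, $G(c)$ is a constant plus $\sum D_ie_i$. Consider a unit that does not report under $D$. Either it never reports, and $e_i=0$, or it reports only if treated, and then $D_i=0$ and $e_i\le0$. So passing from $D$ to any $D'$ increases $G(c)$ by at most
$$
\sum_{i:D_i\ne D_i'}R_i|e_i|,
$$
where $R$ is evaluated at $D$. If $D\in\mathsf S_0$ and $G(c)>0$ at $D'$, this sum exceeds $\lambda\mathcal N$. In particular $\mathcal N>0$. By (F4) with $b_i=R_i|e_i|/\mathcal N$, the product of the two probabilities in (i) is at most $e^{-\lambda^2/16}=\gamma^2$.

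For (ii), start from
$$
\mathcal N^2\le2(\rho n)^{-2}\sum_iR_i\{w_i^c(1)^2+w_i^c(0)^2\}.
$$
Under $H_0^s$, the expression in braces is at most $2(Y_i-c)^2$ for each reporter, which suffices.

Under $H_0^w$, the expression is at most $(Y_i-c)^2$ for reporters outside $\mathcal A$. Put $h_{id}=\{y_i(d)-c\}^2$. It then suffices that
$$
\sum_{i\in\mathcal A:D_i=d}h_{id}\ge\frac\rho2\sum_{i\in\mathcal A}h_{id}\qquad\text{for }d=0,1 .
$$
This is trivial if the right side vanishes. Otherwise, by (F1), it fails with probability at most
$$
C\frac{\sum_{\mathcal A}h_{id}^2}{(\sum_{\mathcal A}h_{id})^2}\le C\frac{\{m\kappa\sigma_d^3+m|\mu-c|^3\}^{4/3}}{m^2\{\sigma_d^2+(\mu-c)^2\}^2}\le C\epsilon^{4/3}. \qquad∎
$$

*Proof of Theorem 2.* Write $G^\pm=G^\pm(c^\pm)$, and define
$$
E^\pm(a)=\begin{cases}\{G^\pm>0,\ \mathrm{pv}_F^\pm(c^\pm)\le a\}&\text{for part (a)},\\ \{G^\pm>z_{1-a}\hat V^\pm(c^\pm)^{1/2}\}&\text{for part (b)}.\end{cases}
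$$
These events increase with $a$ and are contained in $\{G^\pm>0\}$. By Lemma 4, $\mathrm P\{E^\pm(a)\}\le a+\eta$, where $\eta=0$ in (a) and $\eta=C\epsilon'$ in (b).

Under $H_0^s$, each $\mathsf K^\pm$ has probability at most $\gamma$. To see this, let $\mathcal B_t=\{i\in\mathcal A:y_i(0)\le t\}$. Then
$$
\hat F_0(t)-\hat F_1(t)\le\frac{1}{npq}\sum_{i\in\mathcal B_t}(p-D_i).
$$
There are at most $n$ nonempty sets $\mathcal B_t$, and $pq\ge\rho/2$. The claim follows from (F3) and a union bound.

Discard the exceptional events of Lemmas 3 and 5(ii), and in part (a) also $\mathsf K^\pm$. Their total probability is at most $10\gamma+C\eta$. On what remains, rejection implies
$$
E^+(\bar\alpha/2)\ \cup\ E^-(\bar\alpha/2)\ \cup\ \{E^+(\bar\alpha)\cap\mathsf S_0^-\}\ \cup\ \{E^-(\bar\alpha)\cap\mathsf S_0^+\}.
$$

If $\mathrm P(G^->0)\le\gamma$, this union lies in $E^+(\bar\alpha)\cup\{G^->0\}$ and has probability at most $\bar\alpha+\gamma+\eta$. The case $\mathrm P(G^+>0)\le\gamma$ is symmetric. In the remaining case, Lemma 5(i) gives $\mathrm P(\mathsf S_0^\pm)\le\gamma$ for both signs, and the union has probability at most $\bar\alpha+2\gamma+2\eta$. Since $\bar\alpha+12\gamma=\alpha$, both parts follow. ∎

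### A.5 Proof of Theorem 3

The two arms are now independent samples. Uniform integrability of the squares gives $\max_iR_i|Y_i|=o_p(\sqrt n)$. The conditions on $\gamma$ give
$$
\Delta/\sqrt n\to\infty,\qquad \Delta^2=o(n^{3/2}),\qquad \lambda=o(\sqrt n).
$$
In particular, the probability of stopping in Step 1 tends to zero. With $d_k=k/n_1-M_0/n_0$, direct calculation gives
$$
G(Y_{(k)})=\frac1{n_1}\sum_{j\le k}Y_{(j)}-\frac1{n_0}\sum_i(1-D_i)R_iY_i-d_kY_{(k)} . \tag{8}
$$
Uniformly over $j_-\le k\le j_+$, we have $d_k\to0$ in probability, and the first two terms together tend to $\pi_0\theta_L$. If $\pi_0<\pi_1$, the endpoints of $\mathcal C$ are $O_p(1)$. Since $G$ is linear between order statistics,
$$
\sup_{c\in\mathcal C}|G(c)-\pi_0\theta_L|=o_p(1)\qquad\text{if }\pi_0<\pi_1. \tag{9}
$$

**Part (a).** By symmetry, suppose $\theta_L>0$. If $\pi_0=\pi_1$, then $d_k\le M_1/n_1-M_0/n_0=O_p(n^{-1/2})$. Also, $Y_{(k)}$ is bounded below in probability and is at most $o_p(\sqrt n)$. So the positive part of $d_kY_{(k)}$ is $o_p(1)$, uniformly in $k$. By (8) in this case, and by (9) otherwise, $\inf_{\mathcal C}G\ge\pi_0\theta_L-o_p(1)$. Moreover $\sup_{\mathcal C}\hat V=o_p(1)$.

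If $F_0\le F_1$ everywhere, then $F_0\le\min(F_1,\pi_0)$, which implies $\theta_L\le0$. Hence $F_0(t)>F_1(t)$ for some $t$, and $\mathsf K$ holds with probability tending to one. So does $\mathsf U^+(\bar\alpha/2)$.

**Part (b).** Assumption 2 gives $\theta_L(P)=0<\theta_U(P)$. Apply (9) to $-Y$. With probability tending to one, $\mathsf S^-$ holds and both conditions $\mathsf U^-$ fail. The test then rejects exactly when $\mathsf U^+(\bar\alpha)$ holds.

Let $\Gamma_n(c)=\mathrm EG(c)$ and $c_n=Q_n(\pi_{0,n})$, so that $c_n\to c_0$. We have
$$
\Gamma_n(c)=\int_0^{\pi_{1,n}}\min\{Q_n(u)-c,0\}\,du-\pi_{0,n}(\bar y_{0,n}-c)\le\pi_{0,n}\theta_L(P_n), \tag{10}
$$
with equality at $c_n$. Put $\varsigma=\pi_0\sigma_L$ and $\Lambda_n=\sqrt n\,G(c_n)/\varsigma$. By Lindeberg's theorem, $\Lambda_n$ converges in law to $\mathrm N(h/\sigma_L,1)$.

Represent $Y_{(j)}$ as $Q_n(U_{(j)})$, where the $U_{(j)}$ are order statistics of $n_1$ uniform variables. Then $\max_j|U_{(j)}-j/n_1|=O_p(n^{-1/2})$, and also $\hat\jmath/n_1=\pi_{0,n}+O_p(n^{-1/2})$. Hence $\mathcal C$ contains $c_n$ with probability tending to one. By Assumption 2(iii), its length is $O_p(\Delta/n)$.

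Inside $\mathcal C$, the slope of $G$ is $M_0/n_0-\hat F_1(c)$, which is at most $(\Delta+1)/n_1$ in absolute value. Therefore
$$
\sup_{c\in\mathcal C}|G(c)-G(c_n)|=O_p(\Delta^2/n^2)=o_p(n^{-1/2}). \tag{11}
$$
Each $W_i^c$ is 1-Lipschitz in $c$, so $n\hat V(c)\to\varsigma^2$ in probability, uniformly on $\mathcal C$. The studentized part of $\mathsf U^+(\bar\alpha)$ thus reads $\Lambda_n>z_{1-\alpha}+o_p(1)$.

It remains to check the other part. If $F_0(t)>F_1(t)$ for some $t$, the same holds at a common continuity point, and $\mathsf K$ has probability tending to one.

Otherwise $F_0\le\min(F_1,\pi_0)$. These two subdistributions have the same mass, and the same mean because $\theta_L=0$. So they coincide, and $w^{c_0}(1)$ and $w^{c_0}(0)$ have the same law. The pooled variance of $W^c$ then tends to $pq\varsigma^2$, uniformly on $\mathcal C$. By (F2) and (11), uniformly on $\mathcal C$,
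$$
\mathrm P^*\Big\{\sum_i(D_i^*-D_i)W_i^c\ge0\Big\}=\bar\Phi(\Lambda_n)+o_p(1).
$$
For each fresh assignment, the set of $c$ where the sum is negative is an interval (Appendix B). The Dvoretzky–Kiefer–Wolfowitz inequality, applied to the two endpoints, shows that the Monte Carlo error in $\mathrm{pv}_F(c)$ is uniformly $o_p(1)$. So Fisher's condition also reads $\Lambda_n\ge z_{1-\alpha}+o_p(1)$. This proves (b).

**Part (c).** We exhibit a surviving table with a large p-value. Every table contains the control reporters, whose sum of squared deviations has order $n$. Hence $\hat\kappa_A/\sqrt{|A|}=o_p(1)$ uniformly over tables. For tables with $|A|/n\to\pi_0$, (5) and (F2) give
$$
\mathrm{pv}(A)\ge H_i(\mathcal T^i)-o_p(1),\qquad \mathrm P^*(k_1^*\le k_1)=\Phi(Z_A)+o_p(1), \tag{12}
$$
where $H_i$ is the survival function of $Z_1^2+g_i(Z_2)$.

Consider the table containing the lowest $k=\hat\jmath+O_p(\sqrt n)$ treated reporters, with arm means $\hat\mu_1,\hat\mu_0$. Identity (8) becomes
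$$
\frac{M_0}{n_0}(\hat\mu_1-\hat\mu_0)=G(Y_{(k)})+d_k(Y_{(k)}-\hat\mu_1).
$$
Both means tend to $\bar y_0$, and $Y_{(k)}\to c_0$. Let $s_1^2$ be the variance of $Q(\pi_0U)$ for uniform $U$, and let $s_0^2$ be the variance of the reported control outcome. Define
$$
\varsigma_1=\sqrt{\pi_0(s_1^2/p+s_0^2/q)}>0,\qquad \varsigma_2=(c_0-\bar y_0)\sqrt{\pi_0(1-\pi_0)/(pq)} .
$$
Since $\operatorname{Var}w^{c_0}(d)=\pi_0s_d^2+\pi_0(1-\pi_0)(c_0-\bar y_0)^2$, we have $\varsigma_1^2+\varsigma_2^2=\varsigma^2$. Multiplying the identity by $\sqrt n$ and using (11) gives
$$
\varsigma_1T=\varsigma\Lambda_n+\varsigma_2Z_A+o_p(1). \tag{13}
$$

Choose $k$ so that $Z_A=-(\varsigma_2/\varsigma)\Lambda_n+o_p(1)$. Then $T=(\varsigma_1/\varsigma)\Lambda_n+o_p(1)$, and so $\mathcal T^i\le\Lambda_n^2+o_p(1)$. Fix a small $\eta>0$. By (12), on $\{|\Lambda_n|\le\zeta_i-\eta\}$ this table survives and has p-value above $\alpha-\beta$, apart from an event of vanishing probability.

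On $\{\Lambda_n<-\eta\}$, take $k=\lfloor\hat\jmath\rfloor$ and slide a window of $k$ consecutive treated order statistics from bottom to top. By (13), the difference in means starts negative. It ends at $\theta_U+o_p(1)>0$, and each step changes it by at most $2\max_iR_i|Y_i|/k=o_p(n^{-1/2})$. The control arm keeps the standard error of order at least $n^{-1/2}$. Some window therefore has $T=o_p(1)$ and $Z_A=o_p(1)$. By (12), this table also prevents rejection.

Thus $\mathrm P(\text{reject})\le\mathrm P(\Lambda_n>\zeta_i-\eta)+o(1)$. Let $\eta\to0$. The inequality $\zeta_i>z_{1-\alpha}$ follows from $\beta<\alpha$ and $\sqrt{\chi_i}\ge z_{1-(\alpha-\beta)/2}$.

**Part (d).** Put $\eta=h/\sigma_L$. Let $\psi_{d,n}$ be $w^{c_0}(d)$ clipped to $[-n^{1/4},n^{1/4}]$ and then centered under $P$. Tilt the observable laws of the treated and control arms by the respective densities
$$
1+\frac{\eta\,\psi_{1,n}}{\varsigma p\sqrt n},\qquad 1-\frac{\eta\,\psi_{0,n}}{\varsigma q\sqrt n}.
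$$
These tend to one uniformly. For large $n$ we still have $\pi_{0,n}<\pi_{1,n}$, so the two laws can be coupled into a monotone $P_n$. The function $Q_n$ is $Q$ composed with a map that fixes zero and whose slope tends to one uniformly. Hence Assumption 2(i)–(iii) hold.

Let $\Gamma$ be the function in (10) under $P$. Then $\Gamma(c_0)=0$, and direct calculation gives $\sqrt n\,\Gamma_n(c_0)\to\eta\varsigma$. The difference $\Gamma_n-\Gamma$ has Lipschitz constant $O(n^{-1/2})$. Since $c_n$ maximizes $\Gamma_n$ and $c_0$ maximizes $\Gamma$,
$$
0\le\Gamma_n(c_n)-\Gamma_n(c_0)\le O(n^{-1/2})|c_n-c_0|=o(n^{-1/2}).
$$
So $\sqrt n\,\theta_L(P_n)\to\eta\varsigma/\pi_0=h$, which is Assumption 2(iv).

A second-order expansion of the logarithm shows that, under $P$, the log likelihood ratio of the observed data converges in law to $\mathrm N(-\eta^2/2,\eta^2)$. The Neyman–Pearson lemma and Le Cam's third lemma then bound the limiting power by $\Phi(\eta-z_{1-\alpha})$. ∎

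## B Proof for the Result in Section 5

*Proof of Proposition 4.* Sort the reported outcomes. This determines $\mathcal C$, and one pass determines $\mathsf K$.

Between consecutive treated outcomes, $W^c$ is affine in $c$. On each such piece, $G(c)-z_{1-a}\hat V(c)^{1/2}$ is concave, and the left side minus the right side of the inequality in $\mathsf S$ is convex. Both inequalities need therefore be checked only at $Y_{(j_-)},\dots,Y_{(j_+)}$. Running sums of the outcomes and their squares do this in $O(n)$ operations.

For each draw $D^l$, the map $c\mapsto\sum_i(D_i^l-D_i)W_i^c$ is piecewise linear. It is convex, because the control terms are linear and the concave treated terms have nonpositive coefficients. The set where it is negative is thus an open interval, which running sums locate in $O(n)$ operations. The maximum of $\mathrm{pv}_F$ over $\mathcal C$ occurs at a point covered by the fewest of these $N$ intervals. Sorting their endpoints finds such a point in $O(N\log N)$ operations. The computation for $-Y$ is identical. ∎
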